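# Population Crashes Identify the Interactions of a Stable Lotka–Volterra Community in an Unknown Short-Memory Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central problem in the analysis of microbiome time series is to separate interactions between microbes from the effects of a shared, unobserved environment. The stochastic generalized Lotka–Volterra model does this by taking the environment to be white noise. We leave its law unspecified. It may be non-Gaussian, non-Markov and correlated across time and species, subject to moment conditions and a short-memory condition. We consider a stationary, Volterra–Lyapunov stable community whose absolute abundances are measured, with error, at one uniformly random time per period, and we find exactly which interaction matrices fit the data. The matrix is identifiable if and only if no nontrivial product of powers of the abundances has finite moments of all positive and negative orders. Identification therefore comes from population crashes, and without them every stable matrix fits. Under two further conditions on the environment we obtain a consistent estimator. Given a bound on the environment's memory, we also obtain confidence sets, which shrink at a polynomial rate when the bound decays exponentially. A lower bound shows that uniformly valid confidence sets cannot in general attain the parametric rate.

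## 1 Introduction

The abundances of human-associated microbes change from day to day, partly because the microbes act on each other and partly because diet, medication and host physiology act on all of them. The interactions determine how a community responds to a lasting intervention, so the two causes must be told apart. This is difficult because the external influences are unrecorded, persistent and shared between taxa. Patterns of co-fluctuation have been attributed both to the environment (Sireci et al., 2023) and to interactions (Camacho-Mateu et al., 2024).

Interactions are commonly estimated by fitting generalized Lotka–Volterra (GLV) equations (Stein et al., 2013; Marino et al., 2014). To allow for unknown perturbations, Xu et al. (2020) studied a stochastic GLV (SGLV) model driven by independent Brownian motions. They gave asymptotic theory for vanishing sampling intervals and raised the question of non-vanishing ones. For correlated Brownian noise, Ramirez Osorio (2026) characterized coexistence in stable communities, and Capitán et al. (2026a) recovered the interaction matrix from short-lag covariances. Capitán et al. (2026b) treated measurement error.

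In all of these stochastic models the environment is white, and the estimates depend on that assumption (Remark 1). In linear population models, environmental autocorrelation and density dependence are known to be confounded (Royama, 1992; Jonzén et al., 2002). Methods that admit autocorrelated noise usually give it a parametric form (Ferguson et al., 2016; Dieball et al., 2026).

In this paper we determine when GLV interactions can be learned with no model for the environment. A species that has fallen to abundance $e^{-L}$ needs a time of order $L$ to recover. If such falls have probability at least $e^{-KL}$, the community has a kind of memory that a short-memory environment lacks. A wrong interaction matrix moves part of this memory into the residuals, where it can be detected.

We make three contributions. All concern stationary, stable communities with measured absolute abundances, under the moment and memory conditions of Section 2.2.

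First, for one noisy sample at a uniformly random time in each period, we find the exact set of parameters that fit the data (Theorem 1). The period is arbitrary. The result gives a necessary and sufficient condition for the long-run effect of a given intervention to be identifiable. If an exogenous environment contains an independent nondegenerate white noise, however weak, the whole matrix is identified. When in addition the growth rates are positive and two regularity conditions hold, equally spaced samples suffice (Theorem 2).

Second, we construct an estimator and confidence sets by convex optimization (Theorem 3). Given a bound $\beta(\ell)$ on the predictability of the environment at lag $\ell$, the sets are valid whether or not the matrix is identified. Suppose that suitable sustained bad spells are possible and that the environment obeys a conditional law of large numbers. Then the estimator is consistent, and $n$ samples give sets of diameter $O\{\beta(c\log n)+n^{-b}\}$, for any chosen $b<1/2$.

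Third, for bounds $\beta$ that do not decay too fast, no uniformly valid confidence set can be of smaller order than $\beta(C\log n)$. This holds even when the data come from a non-interacting white-noise community (Theorem 4).

Several tools are borrowed. The memory condition is an exponential-moment form of that of Gordin (1969). Identification from rare extreme states, and the slow rates that accompany it, are familiar in econometrics (Chamberlain, 1986; Khan and Tamer, 2010). Our procedure combines grouping (Wald, 1940) with test inversion (Anderson and Rubin, 1949). We treat log-abundances as a softly reflected process, in the spirit of O'Connell and Ortmann (2014). This lets us adapt oscillation inequalities (Bernard and El Kharroubi, 1991; Williams, 1998), fluid stability (Dupuis and Williams, 1994; Chen, 1996) and the backward scheme of Loynes (1962).

Section 2 gives the model, the properties of its solutions and the estimation procedure. Section 3 states the theorems, Section 4 gives examples and Section 5 concludes. Proofs are in Appendices A and B.

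## 2 Methodology

We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_N$ for the standard basis, and $\operatorname{osc}(f;J)=\sup_{s,t\in J}|f(t)-f(s)|$. Inequalities, logarithms, exponentials and integer parts of vectors are taken coordinatewise. Positive constants $c$ and $C$ may change from line to line.

A random vector $\xi$ is *light* if $Ee^{\lambda|\xi|}<\infty$ for every $\lambda>0$. A family is *uniformly light* if these expectations are bounded over the family for each $\lambda$. This property is preserved by finite sums, averages, conditional expectations and limits in probability. We put $\|\xi\|_{\psi_1}=\inf\{s>0:Ee^{|\xi|/s}\le2\}$.

### 2.1 Model

Let $x(t)$ be the vector of abundances of $N$ species, and let $u(t)=\log x(t)$. We consider

$$u(t)-u(s)=R(t-s)+A\int_s^t x(r)\,dr+Z(t)-Z(s),\qquad s<t. \tag{1}$$

Here $R$ is the vector of growth rates and $A=(a_{kl})$ is the interaction matrix. The continuous process $Z$, with $Z(0)=0$, is the cumulative effect of the environment. The parameter is $\vartheta=(R,A)$, and the law of $Z$ is unknown. Xu et al. (2020) take $Z=\operatorname{diag}(\sigma)B$, with $B$ a standard Brownian motion.

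The unit of time is the sampling period. A *model* is a parameter $\vartheta$ together with a solution $(u(t))_{t\in\mathbb R}$ of (1) that is stationary and ergodic under integer time shifts. Cycles of period one, such as a daily rhythm, are thus allowed.

Let $\mathcal F_t=\sigma\{u(s):s\le t\}$. A solution is *exogenous* if the conditional law of $Z$ given $\mathcal F_0$ equals its conditional law given $(Z(s))_{s\le0}$. The theorems do not require exogeneity.

### 2.2 Solution Properties in an Unknown Environment

Call $A$ *stable* if $PA+A^{\mathsf T}P$ is negative definite for some positive diagonal matrix $P$. This is Volterra–Lyapunov stability (Goh, 1977). Stable matrices form an open set, and their inverses and principal submatrices are stable.

**Assumption 1.** $A$ is stable and $m=-A^{-1}R>0$.

**Assumption 2.** For some $\alpha\in(0,1]$, the $\alpha$-Hölder seminorm of $Z$ on $[0,1]$ has moments of all orders. The function
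$$\Lambda(\lambda)=\limsup_{t\to\infty}t^{-1}\log E\exp\Big\{\lambda\sup_{0\le s\le t}|Z(s)|\Big\}$$
is finite for all $\lambda>0$, and $\Lambda(\lambda)=o(\lambda)$ as $\lambda\to0$.

**Assumption 3 (short memory).** The forecasts $E\{Z(t)\mid\mathcal F_0\}$, $t\ge0$, are uniformly light.

Assumption 1 follows from Assumptions 3 and 4 of Xu et al. (2020). For exogenous solutions, Assumptions 2 and 3 concern the environment alone.

**Proposition 1.** *Let $Z$ have increments that are stationary and ergodic under integer shifts, and let Assumptions 1 and 2 hold. Then (1) has a stationary, ergodic and exogenous solution. Every stationary solution has the following properties:*

*(i) $Ee^{c|u(0)|}<\infty$ for some $c>0$, and $\sup_{0\le t\le1}|x(t)|$ has moments of all orders;*

*(ii) $\operatorname{osc}(u;[0,1])$ is light;*

*(iii) $E\int_0^1x(t)\,dt=m$.*

By (iii), a small permanent change $\rho$ in the growth rates moves the mean abundances by $-A^{-1}\rho$, whatever the environment. This is the response to a *press perturbation* (Bender et al., 1984).

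Define the linear spaces
$$\mathcal V=\{\theta\in\mathbb R^N:\theta^{\mathsf T}u(0)\text{ is light}\},\qquad \mathcal C=\mathcal V^{\perp}.$$
Thus $\theta\in\mathcal V$ when $\prod_kx_k(0)^{\theta_k}$ has finite moments of all positive and negative orders. By (i), this can fail only through very small abundances. We call $\mathcal C$ the *crash space*.

To give a sufficient condition for $\mathcal C=\mathbb R^N$, call $q\in\mathbb R^N$ *attainable* if there is $K<\infty$ such that, for every $\varepsilon>0$,
$$\Pr\Big\{\sup_{0\le t\le L}|Z(t)-qt|\le\varepsilon L\ \Big|\ \mathcal F_0\Big\}\ge e^{-KL}$$
with probability tending to one as $L\to\infty$. Say that $q$ *produces the decline* $w\le0$ if $w=R+q+A\mu$ for some $\mu\ge0$ with $\mu^{\mathsf T}w=0$. During a spell with growth rates $R+q$, the vector $\mu$ gives the mean abundances and $w$ gives the rates of change of the log-abundances.

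**Assumption 4.** There are attainable $q_1,\dots,q_N$ that produce linearly independent declines $w_1,\dots,w_N$.

For instance, it suffices that each species can be driven down on its own by some attainable spell.

**Proposition 2.** *Consider a model satisfying Assumptions 1 and 2.*

*(i) Assumption 4 implies $\mathcal C=\mathbb R^N$.*

*(ii) Suppose that the solution is exogenous and $Z=Z_0+\Sigma^{1/2}B$, where $\Sigma$ is positive definite and $B$ is a Brownian motion independent of $Z_0$. Then every $q$ is attainable, and Assumption 4 holds.*

*(iii) If the paths of $Z$ are Lipschitz with a constant below a threshold depending on $\vartheta$, then $\mathcal C=\{0\}$.*

### 2.3 Parameter Estimation in an Unknown Environment

One sample is taken in each period. We observe the time $t_i=i+U_i$ and the measurement $Y_i=e^{v_i}$, where
$$v_i=u(t_i)+\eta_i .$$
The $U_i$ are independent and uniform on $[0,1]$, except in Theorem 2. The errors $\eta_i$ are independent, identically distributed and light, with $Ee^{\eta_{ik}}=1$ for each species $k$. Their law is otherwise unknown. The three objects $u$, $(U_i)$ and $(\eta_i)$ are independent.

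For a candidate $\vartheta'=(R',A')$, define
$$X_j=U_jY_j+(1-U_{j+1})Y_{j+1},\qquad \zeta_j(\vartheta')=v_{j+1}-v_j-R'-A'X_j .$$
Apply (1) on $[j+s,j+1+s]$ and integrate over $s\in[0,1]$. The resulting weight on $x$ is the tent function on $[j,j+2]$, which is also the weight in $E(X_j\mid u)$. Hence
$$E\{\zeta_j(\vartheta)\mid u\}=\int_0^1\{Z(j+1+s)-Z(j+s)\}\,ds, \tag{2}$$
so the residuals have no discretization bias.

Fix $b\in(0,1/2)$, let $h=\lceil(\log n)^2\rceil$, and suppose that samples $0,\dots,n+h$ are available. Divide the indices $i\in\{1,\dots,n\}$ into groups according to the value of $\lfloor v_{i-1}\rfloor\in\mathbb Z^N$. A group $I$ is *large* if it has at least $n^{1/2+b}(\log n)^4$ members. Write $\langle\cdot\rangle_I$ for the average over $i\in I$. For integers $0\le\ell<h$, set
$$Q_\ell(\vartheta')=\max_{I\text{ large}}\ \max_{\ell<k\le h}\Big|\Big\langle\sum_{j=\ell}^{k-1}\zeta_{i+j}(\vartheta')\Big\rangle_I\Big|,$$
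where an empty maximum is zero. The estimator $\hat\vartheta_n$ is any minimizer of the convex function $Q_0$.

Confidence statements require a quantitative bound on memory. A positive nonincreasing function $\beta$ on $[0,\infty)$, tending to zero, is a *memory bound* for a model if
$$\big\|E\{Z(s+k)-Z(s)\mid\mathcal F_0\}\big\|_{\psi_1}\le\beta(s)\qquad(s\ge0,\ k=1,2,\dots).$$
Given $\beta$, our confidence set is the convex set
$$\mathcal S_n=\{\vartheta':Q_\ell(\vartheta')\le2\beta(\ell)\log n+n^{-b}\ \text{ for all }0\le\ell<h\}.$$

## 3 Identifiability and Asymptotic Theory

We first describe what the law of the data determines. Say that $\vartheta'$ *fits the data* if it is the parameter of some model satisfying Assumptions 1–3 that gives the same law of $(t_i,Y_i)_{i\in\mathbb Z}$. That model may have a different environment and a different error law.

**Theorem 1.** *Under Assumptions 1–3, $(R',A')$ fits the data if and only if $A'$ is stable, $R'=-A'm$, and*
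$$(A')^{-1}\rho=A^{-1}\rho\qquad\text{for every }\rho\in\mathcal C .$$
*In particular:*

*(i) the response $-A^{-1}\rho$ to a press perturbation $\rho$ is identifiable if and only if $\rho\in\mathcal C$;*

*(ii) $(R,A)$ is identifiable if and only if $\mathcal C=\mathbb R^N$;*

*(iii) if $\mathcal C=\{0\}$, then $(-A'm,A')$ fits the data for every stable $A'$.*

The alternatives constructed in the proof have the same abundance path as the true model, so continuous error-free observation would identify nothing more. The proof also shows that lightness in Assumption 3 cannot be weakened to a uniform bound on one exponential moment. With that change, every stable matrix would fit.

**Remark 1.** With a continuous record on $[0,T]$, the white-noise likelihood estimator solves $\hat A_T\hat\Sigma_T=T^{-1}\int_0^Tdu\,(x-\bar x)^{\mathsf T}$, where $\bar x$ and $\hat\Sigma_T$ are the sample mean and covariance of $x$. If $Z$ is absolutely continuous, then $\int_0^Tx_k\,du_k=x_k(T)-x_k(0)$, so the diagonal of $\hat A_T\hat\Sigma_T$ tends to zero. But $\operatorname{tr}(PA\Sigma_x)<0$ for every nonzero covariance matrix $\Sigma_x$. Under Assumptions 1 and 2, that estimator is therefore inconsistent whenever $Z$ is absolutely continuous and $x$ is not constant.

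Unobserved taxa that do not crash can be absorbed into the environment.

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose that only the species in a set $O$ are measured, and that $u_k(0)$ is light for $k\notin O$. Then $u_O$ is a model satisfying Assumptions 1–3, with interaction matrix $\{(A^{-1})_{OO}\}^{-1}$. If its crash space is $\mathbb R^O$, all press responses among the measured species are identifiable.*

The next two theorems use a conditional law of large numbers for the environment.

**Assumption 5.** For every $\lambda>0$, $\ t^{-1}\log E\exp[\lambda E\{|Z(t)|\mid\mathcal F_0\}]\to0$ as $t\to\infty$.

**Theorem 2.** *Let the samples be equally spaced, $t_i=i$. Consider two models satisfying Assumptions 1–3, in each of which $Ex(t)$ does not depend on $t$. Suppose that in the first model $R>0$, every $q$ is attainable and Assumption 5 holds. If the two models give the same law of $(Y_i)$, they have the same $R$ and $A$.*

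We now return to the design of Section 2.3. Let $\mathcal P(\beta,M)$ be the class of models and error laws satisfying Assumptions 1–3, with memory bound $\beta$ and $E|\zeta_0(\vartheta)|^2\le M$.

**Theorem 3.** *(i) $\Pr(\vartheta\in\mathcal S_n)\to1$ uniformly over $\mathcal P(\beta,M)$.*

*(ii) Under Assumptions 1–5, $\hat\vartheta_n\to\vartheta$ in probability.*

*(iii) Under Assumptions 1–5, there are $c,C>0$, depending on the model and on $b$, such that for any memory bound $\beta$ of the model,*
$$\sup_{\vartheta'\in\mathcal S_n}|\vartheta'-\vartheta|\le C\{\beta(c\log n)+n^{-b}\}$$
*with probability tending to one.*

**Theorem 4.** *Let $N\ge2$, and fix an error law. Let $\mathbb P_0$ be the stationary diffusion model with $R>0$, a diagonal stable matrix $A$, and $Z=\operatorname{diag}(\sigma)B$, $\sigma>0$. There are $\gamma_0,C,M>0$ with the following property. Let $\beta$ be positive and decrease to zero, with $\beta(s)e^{\gamma_0s}$ eventually nondecreasing. Consider any confidence sets, based on samples $0,\dots,n+h$, whose asymptotic coverage is at least $p$ uniformly over $\mathcal P(\beta,M)$. Their diameter is at least $\beta(C\log n)/C$ with $\mathbb P_0$-probability at least $2p-1-o(1)$.*

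**Remark 2.** The model $\mathbb P_0$ satisfies Assumptions 1–5, so both bounds apply to it. For $\beta(s)=(1+s)^{-\gamma}$, the optimal diameter there is of exact order $(\log n)^{-\gamma}$. For $\beta(s)=e^{-\gamma s}$ with small $\gamma$, it lies between the orders $n^{-C\gamma}$ and $n^{-c\gamma}$, which excludes the parametric rate. We do not determine the exact exponent.

## 4 Examples

Take exogenous solutions throughout. Suppose that the Hölder condition holds, that $\sup_{[0,1]}|Z|$ is light, and that at integer times
$$Z(k)=M_k+g_0-g_k.$$
Here, in some filtration of the environment, $(g_k)$ is stationary, adapted and light, and $M$ is a martingale with $E(e^{\lambda|M_{k+1}-M_k|}\mid\text{past})\le C_\lambda$ for every $\lambda$. Doob's inequality shows that $\Lambda$ is finite and is $O(\lambda^2)$ near zero. The martingale drops out of the forecasts, and $E(|M_k|\mid\text{past at time }0)\le C\sqrt k$. Hence Assumptions 2, 3 and 5 hold.

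This covers independent sums of the following processes, each of which has an exponential memory bound:

1. Brownian motion with any covariance, for which $g=0$.
2. The integral of a moving average $\int_{-\infty}^tF(t-s)\,d\xi(s)$, where $\xi$ is a centred Lévy process with light increments and the matrix kernel satisfies $|F(t)|\le Ce^{-ct}$. Here $g_k=\int_{-\infty}^k\{\int_{k-s}^\infty F\}\,d\xi(s)$. Ornstein–Uhlenbeck noise and shot noise are special cases.
3. The integral of a centred function of a stationary irreducible finite Markov chain, for which $g$ is bounded.

The analyst need not know which components are present.

The dichotomy of Theorem 1 already appears for one logistic species whose growth rate switches between $R+a$ and $R-a$ at Poisson times. If $a>R$, then $q=-a$ is attainable and produces the decline $R-a<0$, so $R$ and $a_{11}$ are identifiable. If $a<R$, the abundance stays between $(R-a)/|a_{11}|$ and $(R+a)/|a_{11}|$, and only the ratio $R/a_{11}$ is identifiable.

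## 5 Conclusion

For a stable community in an unknown short-memory environment, observational data determine the response to an intervention exactly when the intervention lies in the crash space. Under Assumptions 1–5, the whole interaction matrix can be estimated from noisy samples whose spacing does not shrink.

The results are asymptotic, and we have not studied the procedure by simulation or on data. It relies on measuring low abundances, so detection limits will matter in practice. Relative abundances, long-memory environments and growing $N$ are not covered and remain to be studied.

## References

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20, 46–63.

Bender, E. A., T. J. Case and M. E. Gilpin (1984). Perturbation experiments in community ecology: theory and practice. *Ecology* 65, 1–13.

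Bernard, A. and A. El Kharroubi (1991). Régulations déterministes et stochastiques dans le premier orthant de $\mathbb R^n$. *Stochastics Stochastics Rep.* 34, 149–167.

Camacho-Mateu, J., A. Lampo, M. Sireci, M. A. Muñoz and J. A. Cuesta (2024). Sparse species interactions reproduce abundance correlation patterns in microbial communities. *Proc. Natl. Acad. Sci.* 121.

Capitán, J. A., A. Megías and C. Sardón (2026a). Metriplectic Lotka–Volterra systems with noise: interactions invisible at stationarity, visible in time. arXiv:2611.15632.

Capitán, J. A., A. Megías and C. Sardón (2026b). Cotangent-lift inference of stochastic microbial dynamics. arXiv:2611.14423.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* 32, 189–218.

Chen, H. (1996). A sufficient condition for the positive recurrence of a semimartingale reflecting Brownian motion in an orthant. *Ann. Appl. Probab.* 6, 758–765.

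Dieball, C., L. Rydin Gorjão, K. Lehnertz and D. Witthaut (2026). Uncovering nonlinear dynamics hidden by correlated noise. arXiv:2611.41547.

Dupuis, P. and R. J. Williams (1994). Lyapunov functions for semimartingale reflecting Brownian motions. *Ann. Probab.* 22, 680–702.

Ferguson, J. M., F. Carvalho, O. Murillo-García, M. L. Taper and J. M. Ponciano (2016). An updated perspective on the role of environmental autocorrelation in animal populations. *Theor. Ecol.* 9, 129–148.

Goh, B. S. (1977). Global stability in many-species systems. *Am. Nat.* 111, 135–143.

Gordin, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* 10, 1174–1176.

Hairer, M. and J. C. Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109–117. Birkhäuser.

Jonzén, N., P. Lundberg, E. Ranta and V. Kaitala (2002). The irreducible uncertainty of the demography–environment interaction in ecology. *Proc. R. Soc. B* 269, 221–225.

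Khan, S. and E. Tamer (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78, 2021–2042.

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58, 497–520.

Marino, S., N. T. Baxter, G. B. Huffnagle, J. F. Petrosino and P. D. Schloss (2014). Mathematical modeling of primary succession of murine intestinal microbiota. *Proc. Natl. Acad. Sci.* 111, 439–444.

O'Connell, N. and J. Ortmann (2014). Product-form invariant measures for Brownian motion with drift satisfying a skew-symmetry type condition. *ALEA* 11. arXiv:1201.5586.

Ramirez Osorio, J. (2026). Coexistence and extinction in stochastic Lotka–Volterra systems with Volterra–Lyapunov stable interactions. arXiv:2610.28174.

Royama, T. (1992). *Analytical Population Dynamics*. Chapman & Hall.

Sireci, M., M. A. Muñoz and J. Grilli (2023). Environmental fluctuations explain the universal decay of species-abundance correlations with phylogenetic distance. *Proc. Natl. Acad. Sci.* 120.

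Stein, R. R., V. Bucci, N. C. Toussaint, et al. (2013). Ecological modeling from time-series inference: insight into dynamics and stability of intestinal microbiota. *PLoS Comput. Biol.* 9(12).

Wald, A. (1940). The fitting of straight lines if both variables are subject to error. *Ann. Math. Statist.* 11, 284–300.

Williams, R. J. (1998). An invariance principle for semimartingale reflecting Brownian motions in an orthant. *Queueing Syst.* 30, 5–25.

Xu, L., X. Xu, D. Kong, H. Gu and T. Kenney (2020). Stochastic generalized Lotka–Volterra model with an application to learning microbial community structures. arXiv:2009.10922.

## Appendix A. Proof of Propositions

Let $H(t)$ be the $\alpha$-Hölder seminorm of $Z$ on $[t-1,t]$. For a compact interval $J$, put
$$\Gamma_q(J)=\operatorname{osc}(Z(t)-qt;J)+\sup_{t\in J}\log\{2+H(t)\},\qquad\Gamma=\Gamma_0.$$
We call the second summand the *Hölder term*. Under Assumption 2 it is light on a unit interval. On $[0,L]$ it therefore exceeds $\varepsilon L$ with a probability that decays faster than any exponential in $L$. By the Cauchy–Schwarz inequality,
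$$\bar\Lambda(\lambda):=\limsup_{t\to\infty}t^{-1}\log Ee^{\lambda\Gamma[0,t]}\le\Lambda(4\lambda)/2. \tag{S1}$$
Thus $\Gamma[0,1]$ is light, and $\Pr(\Gamma[0,t]>\varepsilon t)$ decays exponentially for each $\varepsilon>0$.

The following lemma is deterministic. Its constants do not depend on the path $Z$ or on the solution.

**Lemma S1.** *Let Assumption 1 hold and let $Z$ be locally $\alpha$-Hölder on $\mathbb R$. Let $u$ solve (1), either on $\mathbb R$ or forward in time from $x=m$.*

*(i) $|x(t)|\le C\{1+H(t)\}^{1/\alpha}$. In particular, the forward solution is global.*

*(ii) $\operatorname{osc}(u;J)+|\int_Jx|\le C\{|J|+\Gamma(J)\}$.*

*(iii) There is $\kappa>0$ such that for every $\delta>0$ and some $\varepsilon=\varepsilon(\delta)>0$, the bounds $|u(s)|\le\kappa L$ and $\Gamma[s,s+L]\le\varepsilon L$ imply $|u(s+L)|\le\delta L$.*

*(iv) Let $q$ produce the decline $w$. For every $\delta>0$ there is $\varepsilon>0$ such that $|u(s)|+\Gamma_q[s,s+L]\le\varepsilon L$ implies $|u(s+L)-Lw|\le\delta L$.*

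*Proof.* (i) Choose $\varepsilon_0>0$ such that $\xi^{\mathsf T}PA\operatorname{diag}(e^d)\xi\le-c|\xi|^2$ whenever $|d|\le\varepsilon_0$. Interpolate $Z$ linearly on $[t-1,t]$, using $p=1+\lceil\{2H(t)/\varepsilon_0\}^{1/\alpha}\rceil$ equal steps. The interpolant $\tilde Z$ satisfies $|Z-\tilde Z|\le\varepsilon_0$ and has slope at most $\varepsilon_0p$.

Put $\tilde x=\exp(u-Z+\tilde Z)$ and $S=\sum_kP_{kk}\tilde x_k$. Then
$$\dot S=\tilde x^{\mathsf T}P(R+\dot{\tilde Z})+\tilde x^{\mathsf T}PA\operatorname{diag}(e^{Z-\tilde Z})\tilde x\le CpS-cS^2 .$$
This gives $S(t)\le Cp$ regardless of $S(t-1)$. The same bound holds if the solution starts from $m$ inside $[t-1,t]$.

(ii) Let $\Delta=|J|+\Gamma(J)$. By (i), $u_k\le C\Delta$ on $J$. Let $y_k$ be a primitive of $x_k1\{u_k\ge0\}$. Then $\operatorname{osc}(u-Ay;J)\le C\Delta$. We show by induction that $\operatorname{osc}u\le C_j\Delta$ on any subinterval where at most $j$ coordinates of $y$ are nonconstant. The case $j=0$ is immediate.

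Consider a subinterval on which the set $\mathcal K$ of nonconstant coordinates has size $j$. Suppose that $u_k(r)<-C_{j-1}\Delta$ for some $k\in\mathcal K$ and some $r$. On the closure of the maximal interval around $r$ where $u_k<0$, the coordinate $y_k$ is constant. By induction, $u_k$ is still negative at its endpoints. That interval is then the whole subinterval, contradicting $k\in\mathcal K$.

Hence $|u_k|\le C\Delta$ for all $k\in\mathcal K$. Since $A_{\mathcal K\mathcal K}$ is invertible, $\operatorname{osc}y\le C\Delta$, which completes the induction. The bound on $\int_Jx$ follows from (1).

(iii) and (iv). Take $s=0$, and $q=0$ in case (iii). Suppose that the claim fails along a sequence with $\varepsilon\to0$. Then $L\to\infty$, because $\Gamma_q\ge\log2$. By (ii), along a subsequence, $u(Lt)/L$ and $L^{-1}\int_0^{Lt}x$ converge uniformly to Lipschitz functions $z(t)$ and $y(t)$. Their Lipschitz constants do not depend on $z(0)$.

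By (i), $z\le0$. The function $y$ is nondecreasing, and $y_k$ is constant on intervals where $z_k<0$. Also $\dot z_k=0$ almost everywhere on $\{z_k=0\}$. Thus, almost everywhere,
$$\dot z=R+q+A\dot y,\qquad\dot y_k\dot z_k=0\quad(k=1,\dots,N). \tag{S2}$$

In case (iii), $\dot z=A(\dot y-m)$, so
$$\frac d{dt}(-m^{\mathsf T}Pz)=(\dot y-m)^{\mathsf T}PA(\dot y-m)\le-c|\dot y-m|^2.$$
When $z\ne0$, some $\dot y_k$ vanishes, and the right side is at most $-c\min_km_k^2$. Since $-m^{\mathsf T}Pz\ge0$, we get $z(1)=0$ if $|z(0)|\le\kappa$ and $\kappa$ is small. This is a contradiction.

In case (iv), $z(0)=0$ and $\dot z-w=A(\dot y-\mu)$. Using $\mu^{\mathsf T}Pw=0$,
$$c\int_0^1|\dot y-\mu|^2\le-\int_0^1(\dot y-\mu)^{\mathsf T}P(\dot z-w)=y(1)^{\mathsf T}Pw+\mu^{\mathsf T}Pz(1)\le0.$$
So $z(1)=w$, again a contradiction. ∎

**Proof of Proposition 1.** Take $\varepsilon$ from Lemma S1(iii) with $\delta=\kappa/2$, and set
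$$\tau=1+\sup\{L>0:\Gamma[-2L,0]>\varepsilon L\}.$$
By (S1) and a union bound over integer scales, $\tau$ has an exponential tail.

If $L\ge\tau$ and $|u(-2L)|\le\kappa L$, then Lemma S1(iii) gives $|u(-L)|\le\kappa L/2$. This is the same bound with $L$ halved. Repeat until $L<\tau$, and then apply Lemma S1(ii). The result is
$$|u(0)|\le C\tau. \tag{S3}$$
For a stationary solution, the starting bound holds for arbitrarily large $L$, by recurrence. So (S3) holds, and together with Lemma S1 it gives (i) and (ii). Assumption 2 forces $EZ(1)=0$, and taking expectations in (1) gives (iii).

For existence, let $u^T$ start from $\log m$ at the integer time $-T$, and be constant before that time. It satisfies (S3). This follows from the same iteration if $T\ge2\max(\tau,|\log m|/\kappa)$, and from Lemma S1(ii) otherwise. By Lemma S1(i), the laws of $(u^T,Z)$ are then tight for locally uniform convergence. Any limit point of their Cesàro averages is a stationary solution.

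Write $u_-$ and $Z_-$ for restrictions to $(-\infty,0]$. For bounded continuous $f$ and $g$, each $u^T$ satisfies
$$E\big[f(u_-)\{g(Z)-E(g(Z)\mid Z_-)\}\big]=0.$$
The law of $Z$ is fixed, so we may approximate the conditional expectation in $L^1$ by continuous functions and pass to the limit. The limit is therefore exogenous.

Shift-invariant events belong to $\mathcal F_0$ up to null sets. They are independent of $Z$, because $Z$ has ergodic increments. Almost every ergodic component thus keeps both the law of $Z$ and the last identity. ∎

**Proof of Proposition 2.** (i) Let an attainable $q$ produce the decline $w$. Fix $\delta>0$ and take $\varepsilon$ from Lemma S1(iv). For integers $i$ and $L$, let
$$\Omega_i=\Big\{|u(i)|\le\varepsilon L/4,\ \sup_{0\le t\le L}|Z(i+t)-Z(i)-qt|\le\varepsilon L/4\Big\}. \tag{S4}$$
Then $\Pr(\Omega_i\mid\mathcal F_i)\ge e^{-KL}$ with probability tending to one. On $\Omega_i$ we have $|u(i+L)-Lw|\le\delta L$, unless the Hölder term exceeds $\varepsilon L/4$. By stationarity, for all large $L$,
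$$\Pr\{|u(0)-Lw|\le\delta L\}\ge e^{-KL}/2. \tag{S5}$$
For $\theta\ne0$, choose $w=w_j$ with $\theta^{\mathsf T}w_j\ne0$, and take $\delta$ small. Then (S5) shows that $\theta^{\mathsf T}u(0)$ is not light.

(ii) Given the pasts of $Z_0$ and $B$, the probability that $\sup_{t\le L}|Z_0(t)|\le\varepsilon L/2$ tends to one in probability. The event $\sup_{t\le L}|\Sigma^{1/2}B(t)-qt|\le\varepsilon L/2$ is independent of $Z_0$ and of these pasts. By the Cameron–Martin formula, its probability is at least $\exp\{-(1+q^{\mathsf T}\Sigma^{-1}q)L\}$ for large $L$. The tower property and exogeneity show that $q$ is attainable. For Assumption 4, take $\mu=0$ and $w_j=-e_j$.

(iii) If the Lipschitz constant is below $\varepsilon/4$, with $\varepsilon$ as in the definition of $\tau$, then $\tau$ is bounded. So is $u(0)$, by (S3). ∎

## Appendix B. Proof of Theorems

Let $\mathcal G_i$ be generated by $\mathcal F_i$ and $(U_j,\eta_j)_{j<i}$. Then $v_{i-1}$ is $\mathcal G_i$-measurable and $\zeta_j$ is $\mathcal G_{j+2}$-measurable. By (2), for $0\le\ell<k$,
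$$E\Big\{\sum_{j=\ell}^{k-1}\zeta_{i+j}(\vartheta)\,\Big|\,\mathcal G_i\Big\}=\int_0^1E\{Z(i+k+s)-Z(i+\ell+s)\mid\mathcal F_i\}\,ds=:f_{i,\ell,k}. \tag{S6}$$
Under Assumption 3, the $f_{i,\ell,k}$ are uniformly light.

**Proof of Theorem 1.** Put $G=(A')^{-1}-A^{-1}$. This matrix vanishes on $\mathcal C$ exactly when its rows lie in $\mathcal V$, that is, when $Gu(0)$ is light.

Suppose that $\vartheta'$ fits the data. Since $EY_0=m$, the two models have the same $m$, and $R'=-A'm$. The terms in $X_j$ then cancel in the identity
$$G(v_k-v_0)=(A')^{-1}\sum_{j=0}^{k-1}\zeta_j(\vartheta')-A^{-1}\sum_{j=0}^{k-1}\zeta_j(\vartheta).$$
Let $\mathcal H\subset\mathcal G_0$ be generated by the samples with negative index. Conditional expectations of the two sums given $\mathcal H$ depend only on the law of the data. Each is uniformly light in $k$, by (S6) in its own model. Hence $E\{G(v_k-v_0)\mid\mathcal H\}$ is uniformly light.

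The sequence $(v_k)$ is integrable and ergodic, so its Cesàro averages tend to $Ev_0$ in $L^1$. Averaging over $k$ shows that $GE(v_0\mid\mathcal H)$ is light. Now $v_{-1}$ is $\mathcal H$-measurable, and both $v_0-v_{-1}$ and $v_{-1}-u(0)$ are light by Proposition 1(ii). It follows that $Gu(0)$ is light.

Conversely, let $A'$ be any stable matrix and let $R'=-A'm$. The same process $u$ solves (1) with parameter $\vartheta'$ and environment
$$Z'(t)=A'A^{-1}Z(t)+A'G\{u(t)-u(0)\}. \tag{S7}$$
This environment satisfies Assumption 2. The Hölder condition follows from Lemma S1(i), and finiteness of its function $\Lambda$ follows from Lemma S1(ii) and (S1). For the behaviour at zero, Proposition 1 gives $E\exp\{c\sup_{0\le s\le t}|u(s)|\}\le C(1+t)$, and we apply the Cauchy–Schwarz inequality to (S7).

By Proposition 1, the forecasts of $Z'$ always have some uniformly bounded exponential moment. If $Gu(0)$ is light, then $Gu(t)$ is uniformly light in $t$, and $Z'$ satisfies Assumption 3. So $\vartheta'$ fits the data.

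Finally, if $\rho\notin\mathcal C$, choose $\theta\in\mathcal V$ with $\theta^{\mathsf T}\rho\ne0$. For small $\varepsilon>0$, the choice $G=\varepsilon e_1\theta^{\mathsf T}$ gives a stable $A'$ that fits and has a different response to $\rho$. Statements (i)–(iii) follow. ∎

**Proof of Corollary 1.** Let $O^c$ be the set of unmeasured species, and let $\bar A=\{(A^{-1})_{OO}\}^{-1}$, which is stable. Take the rows $O$ of
$$\int_0^t(x-m)=A^{-1}\{u(t)-u(0)-Z(t)\}.$$
They show that $u_O$ solves (1) with parameter $(-\bar Am_O,\bar A)$ and environment
$$\bar A\big[(A^{-1}Z(t))_O-(A^{-1})_{OO^c}\{u_{O^c}(t)-u_{O^c}(0)\}\big].$$
Assumptions 2 and 3 follow as for (S7), and Assumption 3 passes to the smaller filtration by Jensen's inequality. Now apply Theorem 1. ∎

Theorems 2 and 3 use the following lemma.

**Lemma S2.** *Under Assumptions 2 and 5, $\ k^{-1}\log E\exp\{\lambda E(\Gamma[0,k]\mid\mathcal F_0)\}\to0$ for every $\lambda>0$.*

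*Proof.* Fix an integer $p$ and put $k_r=\lfloor rk/p\rfloor$. Then
$$\Gamma[0,k]\le2\sum_{r<p}|Z(k_r)|+3\max_{r<p}\Gamma[k_r,k_{r+1}].$$
Separate the two terms by the Cauchy–Schwarz inequality. The first contributes zero to the limit, by Hölder's inequality and Assumption 5. The second contributes at most $\bar\Lambda(6\lambda)/(2p)$, by Jensen's inequality and (S1). Let $p\to\infty$. ∎

**Proof of Theorem 2.** Primes refer to the second model. Fix a species $l$. Let $w_l=-R_l$, and let $w_k=-C_1$ for $k\ne l$. Here $C_1$ exceeds twice the Lipschitz constant of the limit paths in (S2) with $q=0$.

The vector $w-R$ is attainable and produces the decline $w$. By (S5), there are $\delta_L\to0$ and $K$ such that the observable event $\Omega=\{|v_0-Lw|\le\delta_LL\}$ has probability at least $e^{-KL}$ for large $L$. For any $F\ge0$ and $\lambda>0$, Jensen's inequality gives
$$E(F\mid\Omega)\le\lambda^{-1}(\log Ee^{\lambda F}+KL).$$
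Since $\lambda$ is arbitrary, we obtain three estimates:

- In the first model, $E(\Gamma[0,2L]\mid\Omega)=o(L)$, by Lemma S2.
- In the second, $E\{Z'(Lt)\mid\Omega\}=o(L)$ for fixed $t\ge0$, by Assumption 3.
- In both, $\max_{0\le i\le2L}\{|\eta_i|+\operatorname{osc}(u;[i,i+1])\}$ has conditional mean $o(L)$.

Condition on $\Omega$. The compactness argument of Lemma S1 applies on $[0,2]$, with $q=0$ and $z(0)=w$. The coordinates $z_k$, $k\ne l$, stay negative, so only $y_l$ can increase. The coordinate $z_l$ has slope $R_l$ whenever it is negative, so it reaches zero at time 1 and stays there. The limit is therefore unique, and $u(Lt)/L$ converges uniformly in probability to
$$z(t)=w+Rt+\max(t-1,0)\,\frac{R_l}{|a_{ll}|}\,Ae_l.$$
The data have the same conditional law in both models. By the third estimate, $u'(Lt)/L$ has the same limit. Hence $\int_0^{L/2}x'\to0$, and $\int_0^{2L}x'_k\to0$ for $k\ne l$, in probability.

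Lemma S1(ii), (S1) and $\Pr(\Omega)\ge e^{-KL}$ show that the rescaled increments of $u'$ and integrals of $x'$ are uniformly integrable. We may thus take conditional expectations in (1) for the second model and pass to the limit. On $[0,L/2]$ this gives $R'=R$. On $[0,2L]$ it gives $Ae_l=c_lA'e_l$ for some scalar $c_l$.

As $l$ was arbitrary, $A=A'\operatorname{diag}(c_1,\dots,c_N)$. Both models have $m=Ex(0)=EY_0$, so $Am=-R=A'm$. Since $A'$ is invertible and $m>0$, every $c_l$ equals 1. ∎

**Lemma S3.** *Let $F_i$ be $\mathcal G_{i+r}$-measurable with $E|F_i|^2\le M$, and put $\tilde F_i=F_i-E(F_i\mid\mathcal G_i)$. Then $E|\sum_{i=1}^n\tilde F_i|^2\le2rnM$, and*
$$E\max_{I\text{ large}}|\langle\tilde F_i\rangle_I|\le(2rM)^{1/2}n^{-b}(\log n)^{-4}.$$

*Proof.* Terms whose indices differ by at least $r$ are orthogonal, which gives the first bound. They remain orthogonal after multiplication by the $\mathcal G_i$-measurable indicators of a given value of $\lfloor v_{i-1}\rfloor$. Each index lies in exactly one group, so $E\sum_I|\sum_{i\in I}\tilde F_i|^2\le2rnM$. Take square roots and divide by the minimum size of a large group. ∎

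**Proof of Theorem 3.** (i) Apply Lemma S3 to $F_i=\zeta_{i+j}(\vartheta)$ for each $j<h$, sum over $j$, and use Markov's inequality. Outside an event of probability $C\sqrt M/\log n$,
$$Q_\ell(\vartheta)\le\max_{i\le n,\ \ell<k\le h}|f_{i,\ell,k}|+n^{-b}\qquad\text{for all }\ell<h. \tag{S8}$$
By (S6), $\|f_{i,\ell,k}\|_{\psi_1}\le\beta(\ell)$. The probability that some $|f_{i,\ell,k}|$ exceeds $2\beta(\ell)\log n$ is therefore at most $2h^2/n$. This proves (i). Even without a memory bound, (S8) and uniform lightness give
$$\max_\ell Q_\ell(\vartheta)=o_p(\log n). \tag{S9}$$

(ii) and (iii). We show that there are $a,C>0$ such that, with probability tending to one,
$$|\vartheta'-\vartheta|\le C\,\frac{Q_\ell(\vartheta')+Q_\ell(\vartheta)}{\log n}\qquad\text{for all }\vartheta'\text{ and all }\ell\le a\log n. \tag{S10}$$
Taking $\ell=0$ and using (S9) then gives (ii). Taking $\ell=\lfloor a\log n\rfloor$ and using (i) gives (iii).

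Add $q_0=w_0=0$ to the vectors of Assumption 4. The vector $q_0$ is attainable by Assumption 2, and it produces $w_0$ with $\mu=m$. Let $K\ge1$ serve for all of $q_0,\dots,q_N$. Set
$$L=\Big\lfloor\frac{1-2b}{4K}\log n\Big\rfloor,\qquad k=C_0L,$$
where $C_0\ge2$ is an integer with $\kappa C_0\ge1+\max_r|w_r|$. Fix $\delta\in(0,1/6)$, to be chosen in Step 4. All statements below hold with probability tending to one.

*Step 1: little changes over short lags.* Apply Lemma S1(ii), (S1) and Chernoff's bound, choosing first $\lambda$ large and then $a$ small. For large $n$, this gives $a\log n\le L$ and
$$\Pr\{\operatorname{osc}(u;[-1,a\log n+1])>\delta L\}\le n^{-2}.$$
Also $\max_{i\le n+h}|\eta_i|=o_p(\log n)$. A union bound gives, for all $i\le n$ and $\ell\le a\log n$,
$$|v_{i+\ell}-v_{i-1}|\le3\delta L,\quad|v_{i-1}-u(i)|\le2\delta L,\quad|v_{i+k}-u(i+k)|\le2\delta L. \tag{S11}$$

*Step 2: each type of crash fills a large group.* Fix $r\in\{0,\dots,N\}$ and take the events $\Omega_i$ of (S4) with $q=q_r$. By Markov's inequality, $\Pr(\Omega_i\mid\mathcal G_i)\ge e^{-KL}$ for at least $n/2$ of the indices $i\le n-L$. By Lemma S3, the number of these events that occur is at least
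$$\tfrac12n^{3/4+b/2}-O_p\{(nL)^{1/2}\}.$$
The Hölder term on $[0,n]$ is $o_p(\log n)$. Hence Lemma S1(iv) and (S11) give $|v_{i+L-1}-Lw_r|\le3\delta L$ whenever $\Omega_i$ occurs.

The corresponding indices $i+L$ fall into $O(L^N)$ groups. Since $3/4+b/2>1/2+b$, one of these groups is large. Call it $I_r$. All its members satisfy $|v_{i-1}-Lw_r|\le4\delta L$, and so $|u(i)|\le\kappa k$.

*Step 3: the community recovers by lag $k$.* Let $F_i=|u(i+k)|\,1\{|u(i)|\le\kappa k\}$. Apply Lemma S1(iii) with $\delta/C_0$, and use Lemma S1(ii) when its condition on $\Gamma$ fails. This gives
$$F_i\le\delta L+C_\delta\,\Gamma[i,i+k].$$
By Lemma S2 and a union bound, $\max_{i\le n}E(\Gamma[i,i+k]\mid\mathcal G_i)=o_p(\log n)$. Since $EF_i^2\le E|u(0)|^2$, Lemma S3 yields $\langle|u(i+k)|\rangle_{I_r}\le2\delta L$. With (S11),
$$|\langle v_{i+k}-v_{i+\ell}\rangle_{I_r}+Lw_r|\le11\delta L. \tag{S12}$$

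*Step 4: solving for the parameter.* Put $\xi_r=L^{-1}\langle\sum_{j=\ell}^{k-1}(X_{i+j}-m)\rangle_{I_r}$. We have $\zeta_j(\vartheta)=v_{j+1}-v_j-A(X_j-m)$, and $k\le h$ for large $n$. So (S9) and (S12) give $|A\xi_r+w_r|\le12\delta$.

Subtracting the residuals at $\vartheta'$ from those at $\vartheta$,
$$\Big|\frac{k-\ell}{L}(R'+A'm)+(A'-A)\xi_r\Big|\le\frac{Q_\ell(\vartheta')+Q_\ell(\vartheta)}L,\qquad r=0,\dots,N.$$
Choose $\delta$ small, depending only on $w_1,\dots,w_N$. Then the matrix with columns $\xi_r-\xi_0$ has a bounded inverse. Subtracting the case $r=0$ bounds $|A'-A|$ by a constant times the right side. Since $k-\ell\ge L$, the case $r=0$ then bounds $|R'+A'm|$, and hence $|R'-R|$. This proves (S10). ∎

We use the following form of Harris' theorem (Hairer and Mattingly, 2011). Suppose that a Markov kernel $\Pi$ and a function $W\ge1$ satisfy $\Pi W\le\varrho W+C'$ with $\varrho<1$. Suppose also that, on a set $\{W\le C''\}$ with $C''>2C'/(1-\varrho)$, the kernel dominates $c'>0$ times a fixed probability measure. Then $\Pi$ has a unique invariant law $\pi$, and
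$$|\Pi^jf-\pi f|\le Ce^{-\gamma_0j}\,W\sup(|f|/W),$$
where $C$ and $\gamma_0>0$ depend only on $\varrho,C',C''$ and $c'$.

**Proof of Theorem 4.** We put a floor under species 1, too low to be seen in the sample, and then alter the matrix by (S7).

*The floor.* Under $\mathbb P_0$, the coordinate $u_1$ has generator $\mathcal Lf=(R_1+a_{11}e^y)f'+\sigma_1^2f''/2$. Its invariant law $\pi$ has density proportional to $\exp\{2(R_1y+a_{11}e^y)/\sigma_1^2\}$. With $\lambda=R_1/\sigma_1^2$, the function $W(y)=e^{-\lambda y}+e^y$ satisfies $\mathcal LW\le-cW+C$ and $\pi W<\infty$.

Let $L=2\lambda^{-1}\log n$. Replace $u_1$ by the stationary diffusion reflected upward at $-L$, with cumulative push $D(t)$. Its invariant law $\pi_L$ is $\pi$ conditioned on $[-L,\infty)$. Leave the other, independent, species unchanged.

By Itô's formula and optional stopping, the original stationary process visits $(-\infty,-L]$ during $[0,2n]$ with probability at most $Cne^{-\lambda L}\to0$. Coupling the two processes shows that the total variation distance between the two laws of the data tends to zero.

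*The floored process is a model.* Let $p_L$ be the density of $\pi_L$, and put
$$\nu=\sigma_1^2p_L(-L)/2,\qquad\phi(y)=p_L(-L)\,\pi_L[y,\infty)/p_L(y).$$
The function $\phi$ is bounded and integrable on $[-L,\infty)$. Its primitive $\Phi$ satisfies $\mathcal L\Phi=-\nu$ and $\Phi'(-L)=1$. By Itô's formula,
$$D(t)-\nu t=\Phi(u_1(t))-\Phi(u_1(0))-\sigma_1\int_0^t\phi(u_1)\,dB_1 .$$
The floored process thus solves (1) with parameter $(R+\nu e_1,A)$ and environment $Z^L(t)=\operatorname{diag}(\sigma)B(t)+\{D(t)-\nu t\}e_1$. This environment is a bounded process plus a continuous martingale with bounded variance rate.

Considering the first and last visits to the floor in $[s,t]$ gives
$$D(t)-D(s)\le\sigma_1\operatorname{osc}(B_1;[s,t])+|a_{11}|\int_s^tx_1.$$
Since $x_1$ has all moments, the Hölder condition holds for $\alpha<1/2$. So Assumptions 1–3 hold. Ergodicity follows because the coordinates are independent and mixing.

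*Its memory.* For large $n$ we have $W'(-L)\le-\lambda e^{\lambda L}/2$. Itô's formula then gives, for the reflected process started at $y$,
$$E_yW(u_1(t))\le e^{-ct}W(y)+C,\qquad E_yD(1)\le Ce^{-\lambda L}W(y).$$
On a fixed sublevel set of $W$, the time-one kernel dominates that of the diffusion killed on leaving a fixed larger interval. The killed diffusion has a positive continuous transition density. Harris' theorem therefore applies, with constants independent of $L$, and the first bound extends its conclusion to noninteger times.

Let $\omega_L=\|e^{-\lambda L}W(u_1(0))\|_{\psi_1}$. Then $\omega_L\to0$, because $e^{-\lambda\{L+u_1(0)\}}\le1$ tends to zero in probability and $\|x_1(0)\|_{\psi_1}$ is bounded. The norm $\|u_1(0)\|_{\psi_1}$ is also bounded. Apply Harris' theorem to $y\mapsto E_yD(1)$, summing over lags, and to $y\mapsto y$. With $s_0=\lambda L/\gamma_0$, we obtain, for all $s\ge0$ and $k\ge1$,
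$$\|E\{Z^L(s+k)-Z^L(s)\mid\mathcal F_0\}\|_{\psi_1}\le C\omega_Le^{-\gamma_0s},$$
$$\|E\{u_1(s+k)-u_1(s)\mid\mathcal F_0\}\|_{\psi_1}\le C_2\min\{1,e^{\gamma_0(s_0-s)}\}.$$

*The alternative.* Put $\chi=\beta(s_0)/(2C_2)$ and $A'=A+\chi a_{11}e_2e_1^{\mathsf T}$, which is stable for large $n$. The rows of $(A')^{-1}-A^{-1}$ are multiples of $e_1^{\mathsf T}$, and $u_1(0)$ is light under $\pi_L$. By the proof of Theorem 1, the floored process is also a model with matrix $A'$ that satisfies Assumptions 1–3. By (S7), its environment is
$$Z'(t)=Z^L(t)+\chi\{Z^L_1(t)-u_1(t)+u_1(0)\}e_2.$$
For large $n$ and all $s\ge0$, the hypotheses on $\beta$ give
$$\beta(s)\ge c_\beta e^{-\gamma_0s},\qquad\beta(s)\ge\beta(s_0)\min\{1,e^{\gamma_0(s_0-s)}\}.$$
Hence $\beta$ is a memory bound for this model when $n$ is large. Its parameters, and the second moments of $u$ and $x$, are bounded in $n$. So both it and $\mathbb P_0$ belong to $\mathcal P(\beta,M)$ for a fixed $M$.

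By uniform coverage and the total variation bound, the confidence set contains both parameters with $\mathbb P_0$-probability at least $2p-1-o(1)$. The two parameters are at distance at least
$$\chi|a_{11}|=\frac{|a_{11}|}{2C_2}\,\beta(2\gamma_0^{-1}\log n),$$
which proves the theorem. ∎
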